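# Optimality of Model Averaging Among All Predictors for Normal Fragmentary Data With Hierarchical Patterns and Few Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model averaging for fragmentary data fits one regression per availability pattern and chooses weights on the complete cases. Existing theory shows that the weights are optimal among weights. We ask whether some other use of the same data could do better. We assume normal data with a well-conditioned covariance, covariates missing completely at random, and hierarchical patterns. Risk is compared over a class of rotated laws that the incomplete cases cannot distinguish. Suppose that incomplete cases are abundant, that each optional source has order $m$ covariates, and that the best average has excess risk $\delta^2$ bounded away from zero. Then averaging with unrestricted real weights is asymptotically minimax among all measurable predictors if the number $n$ of complete cases satisfies $1\ll n\ll m$. The upper limit is sharp. For $n\le m$ the minimax excess risk is $\delta^2-n\kappa+O(n^2/m^2+1/m)$, with an explicit $\kappa$ of order $1/m$. Hierarchy is necessary: every other pattern family with at least two covariates per source has a law at which averaging is beaten by a margin independent of the dimension.

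KEY WORDS: Block-wise missing data; Complete cases; Minimax risk; Rotation invariance; Stacking.

## 1. INTRODUCTION

When covariates come from several sources, many subjects have some sources and few have all of them. Table 1 shows such a design. The incomplete cases reveal how each source relates to the response. Only the complete cases reveal how, say, sources 3 and 5 relate to each other, and the best prediction from all covariates depends on this.

Table 1. A hierarchical design with five sources (\*: available)

| Subjects | $Y$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Complete cases | \* | \* | \* | \* | \* | \* |
| Pattern $\Delta_1$ | \* | \* | \* | \* | | |
| Pattern $\Delta_2$ | \* | \* | \* | | \* | |
| Pattern $\Delta_3$ | \* | \* | | | | \* |

Fang, Lan, Tong, and Shao (2019) fit a regression for each pattern and average the fits, with weights chosen by cross-validation on the complete cases. For the large candidate models fitted to incomplete cases, the complete cases thus supply only a few weights, although they contain information on every cross-covariance. Is anything lost by using them so sparingly?

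The optimality theory of model averaging does not address this question, because its benchmark is itself an average. This is true of Fang et al. (2019) and of the extension to generalized linear models by Yuan, Wu, and Fang (2022). It is also true of Lin et al. (2021), who treat split questionnaires and show the benefit of dropping the constraint that weights sum to one. Fang et al. and Lin et al. work with at least as many complete cases as covariates.

The closest comparison with all procedures that we know is by Risebrow and Berrett (2026). They obtain minimax rates, up to constant factors, for regression coefficients under block-wise missingness. Their non-sparse supervised rate contains the ratio of a source's dimension to the number of subjects on whom it is observed jointly with another source. When complete cases are scarce this ratio is large. All reasonable predictors then have excess risk of constant order, and a rate cannot rank them.

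This article determines the constant and the next term, for normal data missing completely at random. Under a hierarchy condition on the patterns and a conditioning assumption, we prove the following.

- While complete cases are few relative to the source dimensions, no predictor improves appreciably on the best linear combination of the pattern regressions, uniformly over a class of rotated laws (Theorem 1).
- Each further complete case lowers the minimax risk by an explicit amount, to first order (Theorem 2).

We also show that the first conclusion fails for every nonhierarchical family with at least two covariates per source (Theorem 3).

Averaging over rotations to obtain a lower bound is the classical Hunt–Stein device; Ng (2004) and Warmuth et al. (2024) use rotations to bound the performance of learning algorithms. Here the rotations change the joint law of the covariates. The covariates alone, including those of the new subject, are therefore informative, and the posterior has no usable closed form. We handle this by integrating by parts along rotations, in the spirit of the van Trees inequality (Gill and Levit 1995) and its equivariant versions (Wahl 2020, 2021). Applying the same step a second time gives the exact correction term.

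Section 2 describes the patterns and the procedure, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2. MODEL AVERAGING APPROACH

### 2.1 Patterns and Candidate Models

Let $Y$ be the response, which is always observed, and let $X\in\mathbb R^p$. There are $n$ complete cases. Let $\Delta_1,\dots,\Delta_J\subsetneq\{1,\dots,p\}$ be the maximal patterns among the incomplete cases, and assume that they cover all covariates. Smaller patterns may also occur. We call the laws of $(Y,X_{\Delta_k})$ the *fragment laws*. Write $f_\Delta=E(Y\mid X_\Delta)$ and $\mu=E(Y\mid X)$.

A *source* is a class of covariates that belong to exactly the same maximal patterns. Source $v$ has $p_v$ covariates, and $I(v)=\{k:v\subseteq\Delta_k\}$. A source is *optional* if some $\Delta_k$ omits it. Let $K$ be the number of sources.

The patterns are *hierarchical* if any two sets $I(u),I(v)$ are nested or disjoint. The term is borrowed from database theory (Dalvi and Suciu 2007). Examples are Table 1, every design with $J=2$, and split questionnaires with a common module and disjoint optional modules.

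For hierarchical patterns put $\Lambda_v=\bigcap_{k\in I(v)}\Delta_k$. The sources within a pattern form a chain under inclusion of the sets $I(v)$. Hence $\Lambda_1,\dots,\Lambda_K$ are exactly the nonempty intersections of maximal patterns, and $\Lambda_v\setminus v$ is empty or equal to another $\Lambda_u$. Our candidates are $f_v=f_{\Lambda_v}$. In Table 1 they use the sources $\{1\}$, $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,5\}$.

Let $f^*=\sum_v w_v^*f_v$ be the best predictor of $Y$ with weights in $\mathbb R^K$, and set
$$h=\mu-f^*,\qquad \delta^2=Eh^2 .$$
Thus $\delta^2$ is the excess risk of the best average.

### 2.2 Weight Optimization

Let $\hat f_v$ be the least-squares fit of $Y$ on $X_{\Lambda_v}$, using all incomplete cases that contain $\Lambda_v$. Let $n_*$ be the smallest of these $K$ sample sizes. With $(Y_i,X_i)$, $i=1,\dots,n$, denoting the complete cases, define
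$$\hat w=\mathop{\rm argmin}_{w\in\mathbb R^K}\sum_{i=1}^n\Big\{Y_i-\sum_v w_v\hat f_v(X_i)\Big\}^2,\qquad \hat\mu=\sum_v\hat w_v\hat f_v. \tag{1}$$

*Remark 1.* Procedure (1) is not new in kind. It is unrestricted forecast combination (Granger and Ramanathan 1984), or stacking (Wolpert 1992). Unlike Fang et al. (2019), it allows weights outside the simplex and does not refit the candidates on the complete cases. It therefore applies when $n<p$.

## 3. THEORETICAL RESULTS

We first assume:

(C1) $(Y,X)$ has a nonsingular centered normal law $P$ with $\mathrm{var}(Y)=1$. Subjects are independent, and their patterns are independent of the data and are treated as fixed.

(C2) The patterns are hierarchical.

**Standardization.** Regress $X_v$ on $X_{\Lambda_v\setminus v}$ and transform the residual to have identity covariance. Rotate it so that only its first coordinate is correlated with $Y$. Call that coordinate $U_v$ and the rest $Z_v$, and let $c_v=\mathrm{cov}(U_v,Y)\ge0$. This invertible transformation is determined by the fragment laws, and
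$$f_v-f_{\Lambda_v\setminus v}=c_vU_v. \tag{2}$$

Two sources in a common pattern have nested sets $I(\cdot)$, so their standardized residuals are independent. Within each pattern, therefore, $Z_v$ is a standard normal vector independent of all other coordinates, including $Y$. If $v$ is not optional, $Z_v$ is independent of everything else and we discard it. From now on, indices of $Z$ range over optional sources. Put
$$T=(Y,U_1,\dots,U_K),\qquad V=(T,Z),\qquad \Sigma=\mathrm{cov}(V),\qquad \Sigma_{uv}=\mathrm{cov}(Z_u,Z_v).$$
Our remaining conditions are:

(C3) For some $\lambda>0$, $\lambda_{\min}(\Sigma)\ge\lambda$ and $c_v^2\ge\lambda$ for all $v$.

(C4) Each optional source has $m_v=p_v-2\ge1$. Write $m=\min_v m_v$.

The first part of (C3) excludes near collinearity, and Section 4.1 shows that it cannot be dropped. The second part says that each source adds some signal. No source is assumed independent of another.

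**The comparison class.** For orthogonal matrices $O=(O_v)$, let $P_O$ be the law obtained by replacing each $Z_v$ by $O_vZ_v$ and undoing the standardization. All the $P_O$ have the same fragment laws, the same joint law of $(Y,f_1,\dots,f_K)$, and the same $\delta^2$. They differ only in the orientation of the covariates that the candidates leave unused.

For a new subject $(Y_0,X_0)$, define the excess risk and the minimax risk by
$$R(\hat f,P)=E\{\hat f(X_0)-\mu(X_0)\}^2,\qquad \mathcal M_n=\inf_{\hat f}\sup_O R(\hat f,P_O).$$
The infimum is over all measurable predictors based on $n$ complete cases and any number of incomplete cases. They may depend on the class $\{P_O\}$, so in particular they may use the exact fragment laws. A lower bound for this small class applies to every class containing it.

**Theorem 1.** *Assume (C1)–(C4).*

*(a) For every $n\ge0$,*
$$\mathcal M_n\ \ge\ \frac{\delta^2}{1+3(2n+3)\lambda^{-1}\sum_v m_v^{-1}},$$
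*where the sum is over optional sources. The bound also holds for the risk of any predictor averaged over Haar-distributed $O$.*

*(b) If $n\ge K+2$ and $n_*\ge p+2$, then*
$$\sup_O R(\hat\mu,P_O)\ \le\ \delta^2+\frac{K}{n-K-1}+\frac{4K}{\lambda^2}\,\frac{p}{n_*-p-1}.$$

Part (a) covers imputation, likelihood, shrinkage and nonlinear methods alike. If a predictor's risk does not depend on $O$, the bound holds at $P$ itself.

We next find the exact value of a complete case beyond its use for weights. For optional $u,v$, define
$$g_v=\mathrm{cov}(Z_v,h),\qquad t_v(T)=E(g_v^\top Z_v\mid T),\qquad \Gamma_{uv}=E(t_ut_v),\qquad Q_{uv}=\mathrm{tr}(\Sigma_{uv}\Sigma_{vu}),$$
and put
$$\kappa=\mathrm{tr}(Q^{-1}\Gamma).$$

**Theorem 2.** *Assume (C1)–(C4) and $\max_v m_v\le Lm$. There is a constant $C$, depending only on $K,\lambda,L$, for which the following hold.*

*(a) $Q$ is invertible, $\delta^4/(Cm)\le\kappa\le C\delta^2/m$, and for $1\le n\le m$,*
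$$\big|\mathcal M_n-(\delta^2-n\kappa)\big|\le C\Big(\frac{n^2}{m^2}+\frac1m\Big).$$

*(b) Suppose $m\ge C$ and $2\sqrt m\le n\le m$. Set aside $\lceil\sqrt m\,\rceil$ complete cases. From the others, form the additional candidates*
$$\sum_i T_{ij}\,Z_{iv}^\top Z_{0v},\qquad j=1,\dots,K+1,\quad v\text{ optional}.$$
*Combine these and $f_1,\dots,f_K$ by least squares on the cases set aside. This predictor uses only the fragment laws and the complete cases. Under every $P_O$ its excess risk is at most*
$$\delta^2-n\kappa+C\big(n^2/m^2+m^{-1/2}\big).$$

**Corollary 1.** *Under the conditions of Theorem 2, let $m\to\infty$ with $K,\lambda,L$ fixed and $\delta$ bounded away from zero.*

*(a) If $n\to\infty$, $n/m\to0$ and $p/n_*\to0$, then*
$$\frac{\sup_O R(\hat\mu,P_O)}{\mathcal M_n}\to1 .$$

*(b) If $\liminf n/m>0$, then $\limsup\mathcal M_n/\delta^2<1$. Even the best fixed weights are then not asymptotically minimax.*

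The risk curve therefore has a plateau at $\delta^2$. Reaching it takes a number of complete cases governed by the number of sources. Leaving it takes a number governed by their dimension.

The last result shows that (C2) cannot be weakened.

**Theorem 3.** *Suppose that the patterns are not hierarchical and that every source has at least two covariates. There are a constant $\gamma>0$, depending only on $K$, and a centered normal law $P$ with covariance eigenvalues in $[1/2,3/2]$, with the following property.*

*Let $\mathcal F$ be any list of regressions $f_\Delta$ that includes $f_{\Delta_1},\dots,f_{\Delta_J}$, where each $\Delta$ is a union of sources contained in a maximal pattern. Then a single linear predictor has mean squared error at least $\gamma$ below that of every linear combination of $\mathcal F$. This holds simultaneously under all laws that share with $P$ the fragment laws and the joint law of $(Y,\mathcal F)$.*

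For hierarchical patterns and the candidates $f_v$, the class in Theorem 3 contains $\{P_O\}$. Under (C3) and (C4), Theorem 1(a) with $n=0$ then limits any such margin to $O(1/m)$.

## 4. EXAMPLES

### 4.1 Two Sources

Take two disjoint patterns with $m+2$ covariates each. Let $z$ and $z'$ be the first coordinates of $Z_1$ and $Z_2$. Suppose that
$$\mathrm{cov}(Y,U_1)=\mathrm{cov}(Y,U_2)=1/2,\qquad \mathrm{cov}(z,U_2)=1/\sqrt2 .$$
Let the other $m$ coordinates of $Z_1$ and $Z_2$ be correlated in pairs, with fixed correlation $|\rho|<1$. All remaining covariances are zero. The covariate $z$ is useless within its own pattern, but it helps to remove noise from $U_2$.

Here $\mathrm{var}(Y\mid X)=1/4$, $|g_1|^2=1/8$, $g_2=0$ and $\Gamma_{11}=3/32$. Also $Q_{11}=Q_{22}=m+1$ and $Q_{12}=m\rho^2$. Table 2 follows.

Table 2. Excess risks with known fragment laws

| Predictor | Excess risk |
|---|---|
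| Best single candidate | $1/2$ |
| Best weights in the simplex | $3/8$ |
| Best real weights | $1/4$ |
| Minimax over all predictors, $1\le n\le m$ | $\dfrac14-\dfrac{3n}{32m(1-\rho^4)}+O\Big(\dfrac{n^2}{m^2}+\dfrac1m\Big)$ |

The simplex constraint costs a fixed amount, while the restriction to averages costs only $O(n/m)$. The factor $1/(1-\rho^4)$ shows that correlation among irrelevant covariates makes complete cases more valuable.

At $\rho=1$, condition (C3) fails and the plateau disappears. The irrelevant coordinates cancel in $Z_{i1}^\top Z_{01}-Z_{i2}^\top Z_{02}=z_iz_0-z_i'z_0'$. Hence
$$n^{-1}\sum_{i=1}^n U_{i2}\,(Z_{i1}^\top Z_{01}-Z_{i2}^\top Z_{02})$$
estimates $z_0/\sqrt2$ with mean squared error $O(1/n)$ under every $P_O$. Since $\mu$ is linear in $(U_1,U_2,z)$, we get $\mathcal M_n=O(1/n)$ whatever the value of $m$.

### 4.2 The Designs of Fang et al. (2019)

Their income data have two maximal incomplete patterns, one lacking the fraud source and one lacking the mobile source. This family is hierarchical, and our candidates are their models $M_2$, $M_4$ and $M_5$. The two optional sources have only four and five covariates, against 115 complete cases, so these data lie beyond the plateau regime. Their simulation design, in which each of three groups can be missing alone, is not hierarchical.

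## 5. CONCLUDING REMARKS

For well-conditioned normal data with hierarchical patterns, abundant incomplete cases and high-dimensional sources, a small complete sample can be spent entirely on weights with no first-order minimax loss. The weights must be unrestricted, and the candidates should include the intersections of the maximal patterns.

The lower bound concerns a rotation class. Prior information that is not rotation invariant, such as sparsity in the original coordinates, may overcome it. We have not determined the exact risk when $n$ is proportional to $m$, or when the incomplete samples are only of order $p$. Nonnormal data and covariate-dependent availability also remain open.

## APPENDIX: PROOFS

Let $V_0,\dots,V_n$ be independent copies of $V$ under $P$, where index $0$ is the new subject. Let $\mathbf Z_v$ be the $(n+1)\times(m_v+1)$ matrix with rows $Z_{iv}^\top$. Its entries are independent standard normal. Put
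$$W_v=\mathbf Z_v\mathbf Z_v^\top,\qquad \mathcal G=\sigma\big(T_1,\dots,T_n,\ U_0,\ (W_v)_v\big),$$
where $U_0$ is the new subject's vector $(U_1,\dots,U_K)$.

Let $S_i=\Sigma^{-1}V_i$, with blocks $S_{iT}$ and $S_{iv}$, and with $Y$-coordinate $S_{iY}$. Every linear function $\ell$ of $V$ satisfies
$$\ell=\mathrm{cov}(\ell,V)\,S. \tag{A.1}$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of that length. The eigenvalues of $\Sigma$ lie in $[\lambda,K+1]$, because $V$ consists of $K+1$ blocks with identity covariance. Also $|g_v|\le\delta\le1$.

### A.1 Two Lemmas

**Lemma 1.** *Both $\mathcal M_n$ and the smallest Haar-averaged risk equal $E\{h_0-E(h_0\mid\mathcal G)\}^2$, where $h_0=h(X_0)$.*

*Proof.* The incomplete cases and the discarded coordinates are independent of the remaining data, and their law does not depend on $O$. We may therefore condition on them. Under $P_O$ the remaining data are distributed as $(T_i,OZ_i)$, with $Y_0$ withheld.

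Take a predictor with finite average risk, and average its value over Haar rotations of the $Z_i$. By Jensen's inequality, the error of the averaged predictor in predicting $Y_0$ under $P$ is at most the Haar-averaged error of the original. The averaged predictor is rotation invariant. It is therefore $\mathcal G$-measurable, because two matrices with the same $W_v$ differ by an orthogonal right factor.

Conversely, a $\mathcal G$-measurable predictor has the same risk under all $P_O$. Finally, $Y_0=f^*(X_0)+h_0+\varepsilon_0$, where $f^*(X_0)$ is $\mathcal G$-measurable and $\varepsilon_0$ is independent of $X_0$ and the training data. ∎

A *field* is a collection $\eta=(\eta_v)$ of matrices shaped like the $\mathbf Z_v$, with entries polynomial in $V_0,\dots,V_n$. Denote its rows by $\eta_{iv}^\top$, and define
$$\mathsf D\eta=\sum_{i,v}\big(\eta_{iv}^\top S_{iv}-\mathrm{div}_{Z_{iv}}\eta_{iv}\big),\qquad
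\eta_v^\sharp=\frac{W_v\eta_v-\mathbf Z_v\eta_v^\top\mathbf Z_v}{m_v}-\eta_v .$$
For smooth $\phi$ whose value and gradient grow at most polynomially, Gaussian integration by parts gives
$$E(\phi\,\mathsf D\eta)=E\langle\nabla_Z\phi,\eta\rangle. \tag{A.2}$$

**Lemma 2.** *(a) If $\eta$ has degree at most $d$, then $\|\mathsf D\eta\|_2^2\le(d+1)\lambda^{-1}\|\eta\|_2^2$.*

*(b) $E(\mathsf D\eta+\mathsf D\eta^\sharp\mid\mathcal G)=0$.*

*(c) Let $1\le n\le m$. Suppose that $\eta$ has degree at most two and a single nonzero block $\eta_v=\alpha y^\top$, for random vectors $\alpha$ and $y$. Then*
$$\|E(\mathsf D\eta\mid\mathcal G)\|_2\le C\|\alpha\|_8\big\{(n/m)^{1/2}\|y\|_8+m^{-1/2}\|\mathbf Z_vy\|_8\big\}.$$

*Proof.* (a) Write $V_i=\Sigma^{1/2}\omega_i$, with $\omega_i$ standard normal. Pad row $i$ of the field with zeros in the $T$-coordinates and multiply it by $\Sigma^{-1/2}$. This gives a vector field $\zeta(\omega)$ with $\mathsf D\eta=\zeta^\top\omega-\mathrm{div}\,\zeta$ and $|\zeta|^2\le|\eta|^2/\lambda$. Integrating by parts twice,
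$$E(\mathsf D\eta)^2=E|\zeta|^2+E\,\mathrm{tr}\{(\nabla\zeta)^2\}\le E|\zeta|^2+E|\nabla\zeta|^2 .$$
Expansion in Hermite polynomials gives $E|\nabla\zeta|^2\le d\,E|\zeta|^2$.

(b) We have $\eta_v+\eta_v^\sharp=\mathbf Z_v\Omega_v$, where $\Omega_v=(\mathbf Z_v^\top\eta_v-\eta_v^\top\mathbf Z_v)/m_v$ is skew-symmetric. The derivative of $W_v$ in this direction is $\mathbf Z_v(\Omega_v+\Omega_v^\top)\mathbf Z_v^\top=0$. By (A.2), $\mathsf D(\eta+\eta^\sharp)$ is orthogonal to every smooth compactly supported function of the variables generating $\mathcal G$. Such functions are dense in $L^2(\mathcal G)$.

(c) Here
$$\eta_v^\sharp=(W_v/m_v-I)\alpha y^\top-(\mathbf Z_vy)(\alpha^\top\mathbf Z_v)/m_v .$$
The singular values of $\mathbf Z_v$ lie in $\sqrt{m_v+1}\pm(\sqrt{n+1}+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001). Thus the operator norms of $W_v/m_v-I$ and $\mathbf Z_v/m_v$ have $L^4$ norms at most $C(n/m)^{1/2}$ and $Cm^{-1/2}$. Apply (b), then (a) to $\eta^\sharp$, and then Hölder's inequality. ∎

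### A.2 Proof of Theorem 1

(a) By (2) and (C3), the candidates span the same space as $U_1,\dots,U_K$. Hence $h$ has covariance zero with each $U_v$, covariance $\delta^2$ with $Y$, and covariance $g_v$ with $Z_v$.

Let $\eta$ be the constant field with $\eta_{0v}=g_v$ and all other rows zero. By (A.1),
$$h_0=\delta^2S_{0Y}+\mathsf D\eta .$$
The variable $S_{0Y}$ is a multiple of $\varepsilon_0$, so it has conditional mean zero given $\mathcal G$. With $r=\mathsf D\eta^\sharp$, Lemma 2(b) yields
$$E(h_0+r\mid\mathcal G)=0. \tag{A.3}$$

The rows of $\eta^\sharp$ are
$$\eta^\sharp_{iv}=\frac{(Z_{iv}^\top Z_{0v})g_v-(g_v^\top Z_{iv})Z_{0v}}{m_v}-1_{\{i=0\}}\,g_v. \tag{A.4}$$
Recall that $Z_v$ has dimension $m_v+1$. For $i\ge1$, the row has mean zero and
$$E|\eta_{iv}^\sharp|^2=\{2(m_v+1)-2\}|g_v|^2/m_v^2=2|g_v|^2/m_v .$$
For $i=0$, rotate $g_v$ onto the first axis and write $Z_{0v}=(x,x')$ with $x'\in\mathbb R^{m_v}$. The row becomes $|g_v|\,(|x'|^2/m_v-1,\ -xx'/m_v)$. It has mean zero and second moment $3|g_v|^2/m_v$.

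Since $h_0$ is linear and $E\eta^\sharp=0$, (A.2) gives $E(h_0r)=0$. Lemma 2(a) with $d=2$ gives
$$Er^2\le3(2n+3)\lambda^{-1}\delta^2\sum_vm_v^{-1}.$$
By (A.3), Lemma 1 and the Cauchy–Schwarz inequality,
$$\delta^2=E\big[\{h_0-E(h_0\mid\mathcal G)\}(h_0+r)\big]\le\mathcal M_n^{1/2}(\delta^2+Er^2)^{1/2}.$$
Rearranging proves (a).

(b) We use a standard consequence of the inverse Wishart mean. For centered jointly normal data, least squares with $q$ regressors and $N>q+1$ cases is unbiased, and its prediction error is
$$\tau^2\{1+q/(N-q-1)\}, \tag{A.5}$$
where $\tau^2$ is the population residual variance.

Given the incomplete cases, $(Y,\hat f_1,\dots,\hat f_K)$ is centered normal. Let $\hat\tau^2\le1$ be its residual variance. By (A.5),
$$E\{Y_0-\hat\mu(X_0)\}^2\le E\hat\tau^2+K/(n-K-1).$$
Bound $\hat\tau^2$ by the error of the weights $w^*$. Each $\hat f_v$ is unbiased for $f_v$ and satisfies $E(\hat f_v-f_v)^2\le p/(n_*-p-1)$. Hence
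$$E\hat\tau^2\le\mathrm{var}(Y\mid X)+\delta^2+\Big(\sum_v|w_v^*|\Big)^2\frac{p}{n_*-p-1}.$$
Write $f^*=\sum_v\theta_vU_v$. Then $|\theta|^2\le1/\lambda$, and (2) gives $\sum_v|w^*_v|\le2\sum_v|\theta_v|/c_v\le2\sqrt K/\lambda$. The same argument applies to each $P_O$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Step 1: the size of $\kappa$.* For a vector $x$, let $D_x$ be block diagonal with blocks $x_vI$, and let $\Sigma_Z=\mathrm{cov}(Z)$. Then
$$x^\top Qx=|\Sigma_Z^{1/2}D_x\Sigma_Z^{1/2}|^2,$$
so the eigenvalues of $Q$ lie in $[\lambda^2m,Cm]$. Clearly $\mathrm{tr}\,\Gamma\le\sum_v|g_v|^2\le K\delta^2$.

The residual $e=Y-f^*$ is a function of $T$ with variance at most one, and $\mathrm{cov}(Z_v,e)=g_v$. Hence $\Gamma_{vv}\ge\mathrm{cov}(t_v,e)^2=|g_v|^4$. Since $h$ is linear in $(U,Z)$ and uncorrelated with $U$, we also have $\delta^2\le\lambda^{-1}\sum_v|g_v|^2$. Thus $\mathrm{tr}\,\Gamma\ge\lambda^2\delta^4/K$, and the bounds on $\kappa$ follow.

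*Step 2: a predictor of $h_0$.* Put $a_u=\sum_v(Q^{-1})_{uv}t_v$. This is a linear function of $T$ with standard deviation at most $C/m$. Let $a_{iu}=a_u(T_i)$, and define the $\mathcal G$-measurable variable
$$\psi=\sum_{i=1}^n\sum_ua_{iu}Z_{iu}^\top Z_{0u}.$$
Then $E(h_0\psi)=n\sum_uE(a_ut_u)=n\kappa$.

Write $\psi=\sum_ib_i^\top Z_0$, where the vectors $b_i=(a_{iu}Z_{iu})_u$ are independent and identically distributed, with $|Eb_1|\le C/m$. The formula for normal fourth moments gives
$$E(b_1^\top\Sigma_Zb_1)=\sum_{u,v}E(a_ua_v)Q_{uv}+O(m^{-2})=\kappa+O(m^{-2}).$$
Hence $E\psi^2=n\kappa+O(n^2/m^2)$, and
$$E(h_0-\psi)^2=\delta^2-n\kappa+O(n^2/m^2). \tag{A.6}$$

*Step 3: $\psi$ is nearly the conditional mean.* Write $A\approx B$ when $\|E(A-B\mid\mathcal G)\|_2\le C(n/m+m^{-1/2})$. We show that $r+\psi\approx0$. Sums over $i$ now run from $1$ to $n$. We use the fact that the $L^8$ norm of a Gaussian polynomial of degree at most two is at most a constant times its $L^2$ norm.

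Call a field *simple* if its only nonzero block is $\alpha y^\top$, where $y$ is constant with $|y|\le1$, $\alpha_0=0$, and each other $\alpha_i$ is a quadratic polynomial with $\|\alpha_i\|_2\le Cm^{-1/2}$. For such a field, $\|\alpha\|_8\le C(n/m)^{1/2}$ and $\|\mathbf Z_vy\|_8\le Cn^{1/2}$. By Lemma 2(c), its image under $\mathsf D$ is $\approx0$.

In (A.4), the rows with $i=0$ contribute $O(m^{-1/2})$ to $\|r\|_2$, by Lemma 2(a). The first terms of the other rows form a sum of simple fields. The second terms give
$$r\approx-\sum_{i,v}m_v^{-1}\big[(g_v^\top Z_{iv})(S_{iv}^\top Z_{0v})\big]^\circ .$$
Here $[\cdot]^\circ$ denotes subtraction of the conditional mean given $V_0$. This subtraction is exactly the divergence term in $\mathsf D$ whenever row $i$ is linear in $V_i$, with coefficients depending only on $V_0$.

The residual $g_v^\top Z_v-t_v$ is uncorrelated with $T$ and has variance at most one. By (A.1) it equals $\sum_u\gamma_{vu}^\top S_u$, with constant vectors satisfying $|\gamma_{vu}|\le1$. Each sum
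$$\sum_im_v^{-1}\big[(\gamma_{vu}^\top S_{iu})(S_{iv}^\top Z_{0v})\big]^\circ$$
is the image under $\mathsf D$ of a simple field in block $u$, with $y=\gamma_{vu}$ and $\alpha_i=S_{iv}^\top Z_{0v}/m_v$. Moreover, $S_{iv}$ is independent of $T_i$, so the terms involving $t_v$ need no centering. Therefore
$$r\approx-\sum_{i,v}t_v(T_i)\,S_{iv}^\top Z_{0v}/m_v .$$

Now substitute $t_v=\sum_uQ_{uv}a_u$ here, and $Z_{iu}=\Sigma_{uT}S_{iT}+\sum_v\Sigma_{uv}S_{iv}$ in $\psi$, where $\Sigma_{uT}=\mathrm{cov}(Z_u,T)$. We obtain
$$r+\psi\approx\sum_{i,u}a_{iu}S_{iT}^\top\Sigma_{Tu}Z_{0u}+\sum_{u,v}\sum_ia_{iu}\,y_{uv}^\top S_{iv},
\qquad y_{uv}=\Sigma_{vu}Z_{0u}-\frac{Q_{uv}}{m_v}Z_{0v}.$$
Each term of the first sum has $L^2$ norm $O(1/m)$, because $T$ has dimension $K+1$. That sum is therefore $\approx0$.

For fixed $u,v$, the second sum is the image under $\mathsf D$ of the field $\alpha y_{uv}^\top$ in block $v$, with $\alpha=(0,a_{1u},\dots,a_{nu})^\top$. There is no divergence term, since row $i$ does not involve $Z_i$. We have $\|\alpha\|_8\le C\sqrt n/m$ and $\|y_{uv}\|_8\le C\sqrt m$.

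For $i\ge1$, independence gives $\|Z_{iv}^\top y_{uv}\|_8\le C\sqrt m$. The same bound holds for $i=0$. Indeed, the quadratic form $Z_{0v}^\top y_{uv}$ has variance $O(m)$ and, by the definition of $Q$, mean
$$Q_{uv}-Q_{uv}(m_v+1)/m_v=O(1).$$
Thus $\|\mathbf Z_vy_{uv}\|_8\le C\sqrt{nm}$, and Lemma 2(c) gives the bound $Cn/m$. This proves $r+\psi\approx0$.

*Step 4: part (a).* By (A.3) and Step 3,
$$\|E(h_0\mid\mathcal G)-\psi\|_2\le C(n/m+m^{-1/2}).$$
Lemma 1 and orthogonality give $\mathcal M_n=E(h_0-\psi)^2-\|E(h_0\mid\mathcal G)-\psi\|_2^2$. Combine this with (A.6).

*Step 5: part (b).* Let $n'=\lceil\sqrt m\,\rceil$. Condition on the $n-n'$ cases used to form the additional candidates. There are at most $K(K+2)$ candidates in all, and each is linear in $X_0$. Their span contains $f^*+\psi$, with $\psi$ built from those $n-n'$ cases. By (A.5) and (A.6), the excess risk is at most
$$\delta^2-(n-n')\kappa+Cn^2/m^2+C/n' .$$
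Since $n'\kappa\le Cm^{-1/2}$, part (b) follows. ∎

*Proof of Corollary 1.* Part (a) follows from the two bounds in Theorem 1. For part (b), $\mathcal M_n$ is nonincreasing in $n$. Apply Theorem 2(a) with $\lfloor\epsilon m\rfloor$ cases, for a small fixed $\epsilon>0$. This gives $\mathcal M_n\le\delta^2-\epsilon\delta^4/C+C\epsilon^2+o(1)$, which proves the claim. ∎

### A.4 Proof of Theorem 3

Call two sources *adjacent* if some pattern contains both. In the constructions below, all variables have variance one and all unspecified covariances are zero. The eigenvalue bounds follow from Gershgorin's theorem.

*Case 1: some set of pairwise adjacent sources lies in no pattern.* Let this set have $q\le K$ members, and choose covariates $\xi_1,\dots,\xi_q$, one from each. Give consecutive terms of the sequence $Y,\xi_1,\dots,\xi_q$ covariance $1/4$.

Each set $\Delta$ used in $\mathcal F$ omits some $\xi_j$. If $j$ is the first omitted index, then $f_\Delta$ involves only $\xi_1,\dots,\xi_{j-1}$. So no member of $\mathcal F$ involves $\xi_q$.

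The regression of $Y$ on $\xi_1,\dots,\xi_q$ has a nonzero coefficient on $\xi_q$, because the corner entry of the inverse tridiagonal covariance matrix is $\pm4^{-q}$ divided by its determinant. This regression therefore beats every combination of $\mathcal F$ by a positive amount depending only on $q$. All covariances among $Y,\xi_1,\dots,\xi_q$ are fixed by the fragment laws, so the gain holds throughout the stated class.

*Case 2: every set of pairwise adjacent sources lies in a pattern.* Since hierarchy fails, there are sources $u,v$ and three maximal patterns that contain, respectively, $u$ but not $v$, both, and $v$ but not $u$.

The first of these patterns contains a source $s$ that is not adjacent to $v$. Otherwise its union with $v$ would lie in a pattern, contrary to maximality. The three patterns thus meet $\{s,u,v\}$ in $\{s,u\}$, $\{u,v\}$ and $\{v\}$. No pattern contains both $s$ and $v$.

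Choose $\xi_1\in s$, $\xi_2\in u$ and $\xi_3,\xi_4\in v$. With $\epsilon=1/8$, set
$$\mathrm{cov}(Y,\xi_1)=\mathrm{cov}(Y,\xi_3)=\mathrm{cov}(Y,\xi_4)=\mathrm{cov}(\xi_2,\xi_3)=\epsilon,$$
$$\mathrm{cov}(\xi_1,\xi_3)=\epsilon(1-\epsilon^2),\qquad \mathrm{cov}(\xi_1,\xi_4)=-\epsilon .$$
The regression on $u$ alone is zero, and the regressions on $s$ and on $s\cup u$ both equal $\epsilon\xi_1$. Hence $\mathcal F$ spans the same space as $\xi_1$ and
$$F_1=\frac{\epsilon(\xi_3-\epsilon\xi_2)}{1-\epsilon^2}+\epsilon\xi_4,\qquad F_2=\epsilon(\xi_3+\xi_4),$$
which are the regressions on $u\cup v$ and on $v$. Direct calculation gives $\mathrm{cov}(\xi_1,F_1)=0$ and $\mathrm{cov}(\xi_1,F_2)=-\epsilon^4$.

Let $e=Y-w_0\xi_1-w_1F_1-w_2F_2$ be the residual of the best combination. If $w_2=0$, the normal equations would give $w_0=\epsilon$ and $w_1=1$. Then $\mathrm{cov}(e,F_2)=\epsilon^5\ne0$, a contradiction. Therefore
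$$b=\mathrm{cov}(e,\xi_2)=-w_2\epsilon^2\ne0 .$$
The weights are fixed by the joint law of $(Y,\mathcal F)$. The covariances of $\xi_2$ with $Y,\xi_1,\xi_3,\xi_4$ are fixed by the fragment laws. Adding $b\xi_2$ to the best combination thus lowers its mean squared error by the absolute constant $b^2$, throughout the stated class. ∎
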